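\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\def\calK{\mathcal{K}}
\def\calQ{\mathcal{Q}}
\def\calV{\mathcal{V}}
\def\calX{\mathcal{X}}
\def\calY{\mathcal{Y}}
\def\eps{\varepsilon}
\def\bK{\mathbf{K}}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{Upper and lower bounds on individual principal angles of harmonic Ritz subspaces of Hermitian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Vecharynski bounded the smallest angle between an eigenspace of a Hermitian matrix and a harmonic Ritz subspace by a multiple of the smallest angle with the trial subspace. We show that no such bound survives a splitting of the eigenvalue, and we find its replacement. For an eigenvalue cluster separated from the discarded harmonic Ritz values, we bound each principal angle through the condition number $\kappa$ of the shifted matrix and an explicit function of all the angles with the trial subspace. For shifts in the separating interval, examples attain the bound up to a factor that depends only on the relative width of the cluster and stays bounded as the cluster shrinks. They exist for every dimension, every index of the angle, every sufficiently large $\kappa$, and every list of bounds, none exceeding $1/\kappa$, on the sines of the trial angles. The ideal absolute value and normal equations preconditioners reduce the power of $\kappa$ but leave the function of the angles unchanged.
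\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Subspace eigensolvers for an $n$-by-$n$ Hermitian matrix $A$ build a trial subspace $\calK$ and then extract approximate eigenvectors from it. For eigenvalues near a real shift $\sigma$ that is not in the spectrum $\Lambda(A)$, the usual tool is the harmonic Rayleigh--Ritz procedure~\cite{Morgan}. It looks for pairs $(\theta,v)$ with
\begin{equation}\label{eq:pg}
Av-\theta v\perp S\calK,\qquad v\in\calK,\qquad S=A-\sigma I .
\end{equation}
Equivalently, $(1/(\theta-\sigma),Sv)$ is an ordinary Ritz pair of $S^{-1}$ on $\calQ=S\calK$. We allow $\theta=\infty$, which corresponds to the Ritz value $0$. Thus $\calK$ has a basis of harmonic Ritz vectors whose images under $S$ are orthonormal. The span $\calV$ of a part of such a basis is a \emph{harmonic Ritz subspace}. We call the remaining basis vectors and their harmonic Ritz values \emph{discarded}.

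Let $s_1(\cdot)\ge s_2(\cdot)\ge\cdots$ denote singular values, $\|\cdot\|$ the spectral norm, $\kappa(\cdot)$ the spectral condition number, and $P_\calY$ the orthogonal projector onto $\calY$. If $X$ is an orthonormal basis of an $m$-dimensional subspace $\calX$, the principal angles from $\calX$ to $\calY$ are given by
\[
\sin\angle_j(\calX,\calY)=s_j\big((I-P_\calY)X\big),\qquad j=1,\dots,m .
\]
The largest is $\angle_1$. The smallest, $\angle_m$, is the minimum of $\angle(x,y)$ over nonzero $x\in\calX$ and $y\in\calY$.

Saad's bound on Ritz vectors~\cite[Theorem~4.6]{Saad} was carried over to the harmonic procedure by Vecharynski~\cite{Ve}. In the version for eigenspaces, his result reads as follows.

\begin{theorem}[{Vecharynski~\cite[Theorem~4]{Ve}}]\label{thm:ve}
Let $\calX$ be an $m$-dimensional eigenspace of $A$ for a single eigenvalue $\lambda$, and let $\calV\subseteq\calK$ be a harmonic Ritz subspace. Then
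\begin{equation}\label{eq:ve}
\sin\angle_m(\calX,\calV)\le\kappa(S)\sqrt{1+\frac{\gamma_F^2}{\delta^2}}\;\sin\angle_m(\calX,\calK),
\end{equation}
where $\gamma_F$ is the Frobenius norm of $P_\calQ S^{-1}(I-P_\calQ)$ and $\delta$ is the minimum of $|(\lambda-\sigma)^{-1}-(\theta-\sigma)^{-1}|$ over the discarded $\theta$.
\end{theorem}

In computations one meets clusters more often than exactly multiple eigenvalues, and one would like to use~\eqref{eq:ve} for them. This is impossible, however tight the cluster. Let $\calX$ be spanned by eigenvectors $x_1,x_2$ with eigenvalues $\lambda_1\ne\lambda_2$. Let $\calK=z^\perp$, where $z$ is orthogonal to neither of them, and discard one harmonic Ritz pair $(\theta,w)$ with finite $\theta\notin\Lambda(A)$. By~\eqref{eq:pg}, $Sw$ is parallel to $(A-\theta I)^{-1}z$. Every $v\in\calV$ satisfies $w^*Sv=0$, so $\calV$ is orthogonal to both $z$ and $(A-\theta I)^{-1}z$. The projections of these two vectors onto $\calX$ are linearly independent. Hence $\calX\cap\calV=\{0\}$, whereas $\calX\cap\calK\ne\{0\}$ by a dimension count. The left-hand side of~\eqref{eq:ve} is positive and the right-hand side is zero.

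The well approximated directions of $\calX$ are thus contaminated by the poorly approximated ones. In this paper we determine the worst-case size of this effect. Let $\calX$ be an invariant subspace, and suppose that for some $c\in\mathbb R$ and $0\le r<R$,
\begin{equation}\label{eq:sep}
\Lambda(X^*AX)\subset[c-r,c+r],\qquad |\theta-c|\ge R\ \text{ for all discarded }\theta .
\end{equation}
For the harmonic procedure we also require
\begin{equation}\label{eq:range}
\min\Lambda(A)\le c\le\max\Lambda(A),\qquad R\le\max\Lambda(A)-\min\Lambda(A).
\end{equation}
The relative width $k=r/R$ of the cluster defines the rate
\[
\rho=\exp\left(-\frac{\pi\bK(\sqrt{1-k^2})}{2\bK(k)}\right),
\]
where $\bK$ is the complete elliptic integral of the first kind as a function of the modulus, and $\rho=0$ if $k=0$. The classical estimates for the Gr\"otzsch modulus~\cite[Chapter~II]{LV} give
\begin{equation}\label{eq:rho}
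k/4\le\rho\le k .
\end{equation}
Given $\eps_1\ge\dots\ge\eps_m\ge0$, we put $\eps_i=0$ for $i>m$ and define
\begin{equation}\label{eq:Phi}
\Phi_j=\min\ \sum_{l=0}^\infty\rho^l\;\frac{\eps_{n_l+1}+\dots+\eps_{n_l+p}}{p},
\end{equation}
where the minimum is over integers $p\ge1$ and $n_l\ge0$ with $p+\sum_l n_l=j$. It suffices to consider the finitely many choices with $n_0\ge n_1\ge\cdots$. For $\rho=0$ we have $\Phi_j=\eps_j$.

Our main result is that, among all configurations with $|c-\sigma|\le R$, $\kappa(S)\le\kappa$ and $\sin\angle_i(\calX,\calK)\le\eps_i$ for all $i$, the worst case of $\sin\angle_j(\calX,\calV)$ is of order $\kappa\Phi_j$. The constants depend only on $k$ and can be taken absolute for $k\le1/2$. The lower bound assumes $0<k<1$, $\kappa\ge8/(1-k)$ and $\kappa\eps_1\le1$. For instance, when $m=2$ the worst case of the smaller sine is of order $\kappa(\eps_2+k\eps_1)$.

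Section~\ref{sec:upper} proves the upper bound, for an arbitrary shift. Section~\ref{sec:lower} constructs the examples. We compare the results with earlier ones in Section~\ref{sec:related} and treat commuting preconditioners in Section~\ref{sec:T}.

\section{A bound for harmonic Ritz subspaces}\label{sec:upper}

Two lemmas are needed. The first explains the form of~\eqref{eq:Phi}.

\begin{lemma}\label{lem:sum}
If $Z=\sum_{l\ge0}Z_l$ and $s_i(Z_l)\le C\rho^l\eps_i$ for all $i$ and $l$, then $s_j(Z)\le C\Phi_j$.
\end{lemma}

\begin{proof}
Fix $p$ and $n_l$ as in~\eqref{eq:Phi}. Let $Z_l'$ be $Z_l$ minus its singular value decomposition truncated to $n_l$ terms, and let $Z'=\sum_lZ_l'$. The rank of $Z-Z'$ is at most $j-p$, so
\[
s_j(Z)\le s_p(Z')\le\frac1p\sum_{i=1}^ps_i(Z')\le\frac1p\sum_{l\ge0}\sum_{i=1}^ps_{n_l+i}(Z_l).
\]
The last step is the triangle inequality for the Ky Fan norm.
\end{proof}

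The second lemma solves a Stein equation by a series of this kind. Let $0<k<1$ and $\bK=\bK(k)$, and let $\sn$, $\cn$, $\dn$ be the Jacobi elliptic functions of modulus $k$. Each $t\in[-1,1]$ equals $\sn(\bK-2\bK\varphi/\pi)$ for exactly one $\varphi=\varphi(t)\in[0,\pi]$. Put
\[
f_l(t)=\frac{\cos l\varphi(t)}{\sqrt{1-k^2t^2}},\qquad
a_0=\frac{\pi}{2\bK},\qquad a_l=\frac{4a_0\rho^l}{1+\rho^{2l}}\quad(l\ge1).
\]
The integral defining $\bK$ shows that $\sqrt{1-k^2}\le a_0\le1$. In particular, $a_l\le4\rho^l$.

\begin{lemma}\label{lem:stein}
Let $0<k<1$, and let $J_1,J_2$ be Hermitian matrices of norm at most $1$. Then the equation $Z-kJ_1ZJ_2=F$ has the unique solution
\[
Z=\sum_{l\ge0}a_l\,f_l(J_1)\,F\,f_l(J_2).
\]
\end{lemma}

\begin{proof}
After diagonalizing $J_1$ and $J_2$, we only have to show that
\begin{equation}\label{eq:kernel}
\frac1{1-ktt'}=\sum_{l\ge0}a_lf_l(t)f_l(t'),\qquad t,t'\in[-1,1].
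\end{equation}
Write $t=\sn u$ and $t'=\sn u'$, with $u=\bK-2\bK\varphi/\pi$ and $u'=\bK-2\bK\varphi'/\pi$. The addition formulas~\cite[\S22.8]{DLMF} give
\begin{align*}
\dn(u-u')+\dn(u+u')&=\frac{2\dn u\dn u'}{1-k^2t^2t'^2},\\
\cn(u-u')-\cn(u+u')&=\frac{2tt'\dn u\dn u'}{1-k^2t^2t'^2}.
\end{align*}
Let $w=\dn+k\cn$. Since $\dn(2\bK-z)=\dn z$ and $\cn(2\bK-z)=-\cn z$, we obtain
\begin{equation}\label{eq:w}
w(u-u')+w(2\bK-u-u')=\frac{2\dn u\dn u'}{1-ktt'} .
\end{equation}
The Fourier series of $\dn$ and $\cn$~\cite[\S22.11]{DLMF}, whose nome is $\rho^2$, supply the even and the odd terms, respectively, of
\[
w(2\bK\varphi/\pi)=\sum_{l\ge0}a_l\cos l\varphi .
\]
Hence the left-hand side of~\eqref{eq:w} equals $2\sum_la_l\cos l\varphi\cos l\varphi'$. As $\dn u=\sqrt{1-k^2t^2}$, this is~\eqref{eq:kernel}.
\end{proof}

To state the bound, we use the quantities of Theorem~\ref{thm:ve}, with the spectral norm and with $c$ in place of $\lambda$:
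\begin{equation}\label{eq:gd}
\gamma=\|P_\calQ S^{-1}(I-P_\calQ)\|,\qquad
\delta=\min_{\theta\ \rm discarded}\left|\frac1{c-\sigma}-\frac1{\theta-\sigma}\right| .
\end{equation}
We set $\delta=\infty$ if $c=\sigma$ or if nothing is discarded.

\begin{theorem}\label{thm:upper}
Let $\calX$ be an $m$-dimensional invariant subspace of a Hermitian matrix $A$, and let $\calV\subseteq\calK$ be a harmonic Ritz subspace for a real shift $\sigma\notin\Lambda(A)$. Assume~\eqref{eq:sep} and~\eqref{eq:range}, and let $\sin\angle_i(\calX,\calK)\le\eps_i$ for all $i$. Put $g=\min\{\gamma/\delta,\;4|c-\sigma|/R\}$. Then, for $j=1,\dots,m$,
\begin{equation}\label{eq:upper}
\sin\angle_j(\calX,\calV)\le\frac{16(4+g)}{1-k^2}\;\kappa(S)\,\Phi_j .
\end{equation}
If $r=0$, then
\begin{equation}\label{eq:upper0}
\sin\angle_j(\calX,\calV)\le\kappa(S)\sqrt{1+g^2}\;\eps_j .
\end{equation}
\end{theorem}

\begin{proof}
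Let $E=(I-P_\calK)X$, $d=c-\sigma$ and $\Lambda=X^*SX$. By~\eqref{eq:sep}, $\Lambda=dI+rJ_2$ with $J_2$ Hermitian and $\|J_2\|\le1$. Let the orthonormal columns of $U$ be the images under $S$ of the discarded vectors, and let $M=\diag(1/(\theta-\sigma))$ contain the corresponding Ritz values of $S^{-1}$. The residual
\[
G=S^{-1}U-UM=(I-P_\calQ)S^{-1}U
\]
has norm at most $\gamma$.

The range of $S^{-1}P_{S\calV}$ is $\calV$. Therefore
\begin{equation}\label{eq:back}
(I-P_\calV)X=(I-P_\calV)S^{-1}(I-P_{S\calV})SX .
\end{equation}
Also $P_{S\calV}=P_\calQ-UU^*$, and the columns of $S(X-E)$ lie in $\calQ$. Hence
\begin{equation}\label{eq:split}
(I-P_{S\calV})SX=(I-P_\calQ)SE+UZ,\qquad Z=U^*SX,
\end{equation}
and
\begin{equation}\label{eq:sylv}
Z\Lambda^{-1}-MZ=G^*SX=G^*SE .
\end{equation}

Define
\[
J_1=RM(I-dM)^{-1},\qquad N=(I-dM)^{-1}G^*S .
\]
The diagonal entries of $J_1$ are $R/(\theta-c)$, so $\|J_1\|\le1$. Multiplying~\eqref{eq:sylv} by $(I-dM)^{-1}$ on the left and by $\Lambda$ on the right gives $Z-kJ_1ZJ_2=NE(dI+rJ_2)$. Thus $Z'=Z-dNE$ satisfies
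\begin{equation}\label{eq:Zprime}
Z'-kJ_1Z'J_2=k\,(RN+dJ_1N)\,EJ_2,
\end{equation}
and~\eqref{eq:split} becomes
\begin{equation}\label{eq:split2}
(I-P_{S\calV})SX=\big[(I-P_\calQ)S+dUN\big]E+UZ' .
\end{equation}

We estimate $N$ in two ways. First, $\|d(I-dM)^{-1}\|=1/\delta$, so $\|dN\|\le(\gamma/\delta)\|S\|$. Second, $G^*S=(I-dM)U^*-MU^*(A-cI)$, which yields
\[
RN=RU^*-J_1U^*(A-cI).
\]
By~\eqref{eq:range}, neither $R$ nor $\|A-cI\|$ exceeds $2\|S\|$. Altogether,
\[
\|RN\|\le4\|S\|,\qquad\|dN\|\le g\|S\| .
\]

The two terms in the brackets of~\eqref{eq:split2} have orthogonal ranges. Hence the $i$th singular value of the first summand is at most $\sqrt{1+g^2}\,\|S\|\eps_i$. If $r=0$, then $Z'=0$, and~\eqref{eq:back} gives~\eqref{eq:upper0}, which implies~\eqref{eq:upper}.

If $r>0$, we expand $Z'$ by applying Lemma~\ref{lem:stein} to~\eqref{eq:Zprime}. By~\eqref{eq:rho}, the $i$th singular value of the term with index $l$ is at most
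\[
\frac{ka_l(4+g)}{1-k^2}\,\|S\|\,\eps_i\le\frac{16(4+g)}{1-k^2}\,\|S\|\,\rho^{l+1}\eps_i .
\]
So Lemma~\ref{lem:sum} applies to~\eqref{eq:split2}, with the first summand as $Z_0$. Together with~\eqref{eq:back}, it gives~\eqref{eq:upper}.
\end{proof}

Inequality~\eqref{eq:upper0} extends Theorem~\ref{thm:ve} from the smallest angle to every angle. To interpret~\eqref{eq:upper}, we compare $\Phi_j$ with a simpler quantity.

\begin{lemma}\label{lem:tau}
Let $0<\rho<1$, and let $\tau_j$ be the $j$th largest of the products $\eps_i\rho^l$, $i\ge1$, $l\ge0$, counted with repetition. Then
\[
\tau_j\le\Phi_j\le\frac{2}{1-\rho}\,\min\{\sqrt j,\,1/\rho\}\;\tau_j .
\]
\end{lemma}

\begin{proof}
Break ties in favor of smaller $i+l$. The $j$ largest products are then those with $i\le q_l$, for some $q_0\ge q_1\ge\cdots$ with sum $j$. For any choice of $p$ and $n_l$, the number of them that occur in~\eqref{eq:Phi} is
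\begin{equation}\label{eq:count}
\sum_l\min\{p,(q_l-n_l)_+\}\ge\min\Big\{p,\sum_l(q_l-n_l)\Big\}=p .
\end{equation}
This proves $\Phi_j\ge\tau_j$.

Next take $p=1$, and let $n_0\ge n_1\ge\cdots$ describe the $j-1$ largest products in the same way. Each term $\rho^l\eps_{n_l+1}$ is at most $\tau_j$, so the terms with a common value of $n_l$ add up to at most $\tau_j/(1-\rho)$. If $n_l$ takes $q$ distinct values, then $q(q-1)/2\le j-1$, and hence $q\le2\sqrt j$.

Finally take $p=q_0$ and $n_l=q_{l+1}$. A product $\eps_i\rho^l$ that occurs in~\eqref{eq:Phi} has $i\le2p$ and $\eps_i\rho^{l+1}\le\tau_j$. Summing over $l$ for each $i$ gives $\Phi_j\le2\tau_j/(\rho(1-\rho))$.
\end{proof}

For a fixed relative width, then, each $\eps_i$ generates the sequence $\eps_i$, $\rho\eps_i$, $\rho^2\eps_i,\dots$, and the bound is obtained by merging these sequences.

As the cluster shrinks, $\tau_j$ ceases to be a uniform substitute for $\Phi_j$. Take $\eps_i=\rho^{i-1}$ for $i\le m$, and $j=q(q+1)/2+1\le m$ with $q\ge1$. Then $\tau_j=\rho^q$, and $j-1$ products are at least $\rho^{q-1}$. Counting as in~\eqref{eq:count}, at least $\max\{p-1,1\}$ of them occur in~\eqref{eq:Phi}, unless $p=1$ and $n_l=(q-l)_+$. In that case $q+1$ terms equal $\rho^q$. Hence $\Phi_j\ge\min\{q+1,1/(2\rho)\}\,\tau_j$.

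\section{Sharpness of the bound}\label{sec:lower}

We now show that the examples can match $\Phi_j$ itself, including its excess over $\tau_j$. Fix $0<k<1$, numbers $\eps_1\ge\dots\ge\eps_m\ge0$ with $\eps_1>0$, and an index $j\le m$. Put
\[
\tau=(1-\rho)\Phi_j/2>0,\qquad
\ell_i=\min\{l\ge0:\eps_i\rho^l<\tau\},\qquad\omega_i=\eps_i\rho^{\ell_i}\quad(i\le m).
\]
There are $\sum_i\ell_i$ products $\eps_i\rho^l$ that are at least $\tau$, and each will produce one large singular value. If there are fewer than $j$ of them, the missing singular values will be assembled from the smaller products $\omega_i$. The next lemma shows that enough of these are available.

\begin{lemma}\label{lem:groups}
Suppose that $p=j-\sum_i\ell_i\ge1$. Then $\{1,\dots,m\}$ contains $p$ disjoint groups such that, within each group, the $\ell_i$ are distinct and the $\omega_i$ add up to at least $\tau$.
\end{lemma}

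\begin{proof}
Let $n_l$ be the number of indices with $\ell_i>l$. These indices are $1,\dots,n_l$, and $p+\sum_ln_l=j$. Let $\mathcal I=\{i\le m:i\le n_{\ell_i}+p\}$. For each $l$, this set has at most $p$ elements with $\ell_i=l$.

If $i\le m$ and $n_l<i\le n_l+p$, then $\ell_i\le l$. Hence $n_l\le n_{\ell_i}$ and $i\in\mathcal I$. Therefore~\eqref{eq:Phi} gives
\[
p\,\Phi_j\le\sum_{i\in\mathcal I}\sum_{l\ge\ell_i}\eps_i\rho^l=\frac1{1-\rho}\sum_{i\in\mathcal I}\omega_i ,
\]
that is, $\sum_{i\in\mathcal I}\omega_i\ge2p\tau$.

Distribute $\mathcal I$ in rounds $l=0,1,\dots$. In round $l$, pad the weights $\omega_i$ with $i\in\mathcal I$ and $\ell_i=l$ by zeros to a list of length $p$. Give one weight to each group, with larger weights going to groups of smaller current total. If two totals differ by at most $\tau$ before a round, they do so after it, because the smaller total receives the larger weight and all weights lie in $[0,\tau]$. In the end the average total is at least $2\tau$, so every total is at least $\tau$.
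\end{proof}

\begin{lemma}\label{lem:core}
There are real symmetric $m$-by-$m$ matrices $J$, $F$, $H$ such that $\|J\|\le1$, $s_i(F)\le\eps_i$ for all $i$, and
\[
H-kJHJ=F,\qquad s_j(H)\ge\frac{(1-k)^4}{64}\,\Phi_j .
\]
\end{lemma}

\begin{proof}
We first work in a larger dimension. Choose an integer $q>\ell_1$, and let $\varphi_\nu=(2\nu-1)\pi/(2q)$ for $\nu=1,\dots,q$. On $\mathbb R^q$, define
\[
\hat J=\diag\big(\sn(\bK-2\bK\varphi_\nu/\pi)\big),\qquad C_l=\diag(\cos l\varphi_\nu).
\]
Let $e_0$ be the constant unit vector. By the orthogonality of the discrete cosine basis,
\begin{equation}\label{eq:dct}
C_le_0=\beta_le_l\quad(0\le l<q),\qquad\beta_0=1,\quad\beta_l=1/\sqrt2\quad(l\ge1),
\end{equation}
where $e_0,\dots,e_{q-1}$ are orthonormal. Note that $a_l\beta_l^2\ge a_0\rho^l$ for all $l$.

Take the direct sum of one copy of $\mathbb R^q$ for each index $i\le m$ and one copy for each group $b$ of Lemma~\ref{lem:groups}. There are no groups if $\sum_i\ell_i\ge j$. Let $\hat J$ and $C_l$ act on every copy, and mark the copies by superscripts. Define
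\[
u_i=\big(e_0^{(i)}+e_{\ell_i}^{(b)}\big)/\sqrt2\quad\text{if $i$ is in group $b$},\qquad
u_i=e_0^{(i)}/\sqrt2\quad\text{otherwise}.
\]
These vectors have norm at most $1$. They are mutually orthogonal, because the $\ell_i$ within a group are distinct. So $\hat F=\sum_i\eps_iu_iu_i^*$ satisfies $s_i(\hat F)\le\eps_i$.

Let $\hat H-k\hat J\hat H\hat J=\hat F$ and $\Delta=(I-k^2\hat J^2)^{1/2}$. By Lemma~\ref{lem:stein},
\begin{equation}\label{eq:psd}
\Delta\hat H\Delta=\sum_{l\ge0}a_lC_l\hat FC_l\succeq\sum_{i=1}^m\sum_{l=0}^{\ell_i}a_l\eps_i\,(C_lu_i)(C_lu_i)^* .
\end{equation}
Consider the orthonormal vectors $e_l^{(i)}$ with $l<\ell_i$, together with the vectors $e_0^{(b)}$. There are at least $j$ of them. By~\eqref{eq:dct} and the symmetry of $C_l$, the projection of $C_lu_i$ onto their span is
\[
\begin{cases}
\beta_le_l^{(i)}/\sqrt2,& l<\ell_i,\\
\beta_le_0^{(b)}/\sqrt2,& l=\ell_i\text{ and $i$ is in group $b$},\\
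0,& l=\ell_i\text{ and $i$ is in no group}.
\end{cases}
\]
The compression of the right-hand side of~\eqref{eq:psd} to this span is therefore diagonal. Its entry at $e_l^{(i)}$ is at least $a_0\eps_i\rho^l/2$, and its entry at $e_0^{(b)}$ is at least $a_0\sum_{i\in b}\omega_i/2$. All these numbers are at least $a_0\tau/2$. Since $\|\Delta\|\le1$, the Courant--Fischer theorem and~\eqref{eq:rho} give
\begin{equation}\label{eq:big}
s_j(\hat H)\ge a_0\tau/2\ge(1-k)^2\Phi_j/4 .
\end{equation}

It remains to reduce the dimension to $m$. With $\hat L=(I+\sqrt k\,\hat J)^{-1}$ and $\hat\Gamma=\hat L^{-1}\hat H\hat L^{-1}\succeq0$, the Stein equation is equivalent to
\[
\hat L\hat\Gamma+\hat\Gamma\hat L-\hat\Gamma=\hat F .
\]
Let the columns of $O$ be real orthonormal eigenvectors for the $m$ largest eigenvalues of $\hat\Gamma$. Put $\Gamma=O^*\hat\Gamma O$, $L=O^*\hat LO$ and $F=O^*\hat FO$. Then $s_i(F)\le\eps_i$, and $\hat\Gamma O=O\Gamma$ implies $L\Gamma+\Gamma L-\Gamma=F$.

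The eigenvalues of $L$ lie between $(1+\sqrt k)^{-1}$ and $(1-\sqrt k)^{-1}$. Thus $L=(I+\sqrt kJ)^{-1}$ for a symmetric $J$ with $\|J\|\le1$. Reversing the substitution, we find that $H=L\Gamma L$ satisfies $H-kJHJ=F$. Finally, $s_j(\Gamma)=s_j(\hat\Gamma)$, so
\[
s_j(H)\ge\left(\frac{1-\sqrt k}{1+\sqrt k}\right)^{2}s_j(\hat H)\ge\frac{(1-k)^2}{16}\,s_j(\hat H).
\]
Now use~\eqref{eq:big}.
\end{proof}

The main theorem embeds this equation exactly into a harmonic Rayleigh--Ritz problem, in a way that amplifies its solution by the condition number.

\begin{theorem}\label{thm:lower}
Let $0<k<1$, $\kappa\ge8/(1-k)$, $1/\kappa\ge\eps_1\ge\dots\ge\eps_m\ge0$ with $\eps_1>0$, and $1\le j\le m$. Then there are a real symmetric matrix $A$ of order $5m$, a shift $\sigma\notin\Lambda(A)$, an $m$-dimensional invariant subspace $\calX$, a $2m$-dimensional subspace $\calK$, and an $m$-dimensional harmonic Ritz subspace $\calV\subset\calK$ with the following properties. Conditions~\eqref{eq:sep} and~\eqref{eq:range} hold with $r/R=k$ and $R/4\le|c-\sigma|\le R$. Moreover,
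\[
\kappa(S)\le\kappa,\qquad\gamma/\delta\le8/(1-k),\qquad\sin\angle_i(\calX,\calK)\le\eps_i\quad(i=1,\dots,m),
\]
and
\begin{equation}\label{eq:lower}
\sin\angle_j(\calX,\calV)\ge\frac{(1-k)^5}{500}\;\kappa\,\Phi_j .
\end{equation}
If $k\le1/12$, then $\calX$ belongs to the $m$ eigenvalues nearest to $\sigma$, and $\calV$ belongs to the $m$ harmonic Ritz values nearest to $\sigma$.
\end{theorem}

\begin{proof}
Put $\eta=1-k$, and choose
\[
\sigma=0,\quad R=1,\quad r=k,\quad c=1-\frac{3\eta}4,\quad\nu=\frac\eta2,\quad h=\frac{\eta\kappa}4\ge2 .
\]
With $J$, $F$, $H$ from Lemma~\ref{lem:core}, define
\[
\Lambda=cI+kJ,\quad M=J(I+cJ)^{-1},\quad E=\frac{3\eta}4(I+cJ)^{-1}F,\quad B=\frac{3\eta h}8H .
\]
Multiplication by $I+cJ$ on the left shows that the Stein equation is equivalent to
\begin{equation}\label{eq:B}
B-MB\Lambda=(h/2)E .
\end{equation}
The eigenvalues of $\Lambda$ lie in $[\eta/4,\,c+k]$, and $c+k<2$. Since $\|H\|\le\eps_1/\eta$ and $h\eps_1\le\eta/4$, we have
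\[
s_i(E)\le\eps_i,\qquad\|M\|\le\frac4{3\eta},\qquad\|B\|\le\frac{3\eta}{32}.
\]

Let $W_0=\Lambda^{-1}BM$, so that $\|\Lambda W_0\|\le1/8$ and $\|W_0\|\le1/(2\eta)$. Put
\[
G_1=M-W_0^*\Lambda W_0,\qquad G_2=\tfrac34I-W_0^*\Lambda^2W_0 .
\]
Then $\frac{47}{64}I\preceq G_2\preceq\frac34I$ and $\nu\|G_1\|\le\frac23+\frac1{32}<\frac{47}{64}$. Hence the symmetric matrices
\[
W_\pm=\nu^{-1}\big[(G_2\pm\nu G_1)/2\big]^{1/2}
\]
exist. They satisfy $\nu(W_+^2-W_-^2)=G_1$ and $\nu^2(W_+^2+W_-^2)=G_2$.

The example is $A=\diag(\Lambda,\nu I,-\nu I,hI,-hI)$, together with
\[
X=\begin{bmatrix}I\\0\\0\\0\\0\end{bmatrix},\quad
Y=\begin{bmatrix}I\\0\\0\\E/\sqrt2\\E/\sqrt2\end{bmatrix},\quad
W=\begin{bmatrix}W_0\\W_+\\W_-\\I/(2\sqrt2\,h)\\I/(2\sqrt2\,h)\end{bmatrix},\quad
V=Y-WB .
\]
Let $\calX$, $\calK$ and $\calV$ be the ranges of $X$, $[Y,\,W]$ and $V$, respectively. Condition~\eqref{eq:range} holds, and $\kappa(A)\le4h/\eta=\kappa$. Since the columns of $Y$ lie in $\calK$,
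\[
\sin\angle_i(\calX,\calK)\le s_i(X-Y)=s_i(E)\le\eps_i .
\]

Direct multiplication, with~\eqref{eq:B} in the last equality, gives
\begin{align*}
W^*AW&=W_0^*\Lambda W_0+G_1=M,&W^*A^2W&=W_0^*\Lambda^2W_0+G_2+\tfrac14I=I,\\
W^*AY&=W_0^*\Lambda=MB,&W^*A^2Y&=MB\Lambda+(h/2)E=B .
\end{align*}
Therefore $W^*AV=W^*A^2V=0$. The top block $I-W_0B$ of $V$ is nonsingular, because $\|W_0B\|\le3/64$. It follows that $[V,\,W]$ is a basis of $\calK$ in which the forms of $A$ and $A^2$ are both block diagonal. Thus $\calV$ is a harmonic Ritz subspace, and the discarded values are the reciprocals of the eigenvalues of $M$. They have the form $c+1/t$ with $t\in\Lambda(J)\subset[-1,1]$, which proves~\eqref{eq:sep}. Also $\gamma\le\|A^{-1}\|\le4/\eta$ and $1/\delta=c\,\|I+cJ\|\le2$.

We turn to the angles of $\calV$. Let $V_{\rm mid}$ consist of the second and third blocks of $V$. Then $V_{\rm mid}^*V_{\rm mid}=\nu^{-2}BG_2B$, so
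\begin{equation}\label{eq:mid}
s_j(V_{\rm mid})\ge\frac{\sqrt{47}}{8\nu}\,s_j(B)=\frac{3\sqrt{47}}{128}\,\eta\kappa\,s_j(H)\ge\frac{\eta^5}{400}\,\kappa\Phi_j .
\end{equation}
The top block of $V$ has norm at most $67/64$. The middle pair of blocks has norm at most $3\sqrt3/32<1/6$. The bottom pair has norm $\|E-B/(2h)\|\le1/8+3/128<1/6$. Hence $\|V\|\le5/4$. Since $\dim\calV=\dim\calX$,
\[
\sin\angle_j(\calX,\calV)=s_j\big((I-P_\calX)V(V^*V)^{-1/2}\big)\ge\frac{s_j(V_{\rm mid})}{\|V\|},
\]
and~\eqref{eq:lower} follows from~\eqref{eq:mid}.

For the last assertion, note that
\begin{equation}\label{eq:VAV}
V^*AV=\Lambda-BMB,\qquad V^*A^2V=\Lambda^2+h^2E^*E-B^2 .
\end{equation}
We have $\|BMB\|\le3\eta/256$, $h\|E\|\le\eta/4$ and $\Lambda\succeq(\eta/4)I$. Hence $V^*AV\succeq\frac{61}{64}\Lambda$ and $V^*A^2V\preceq(c+k+\eta/4)\Lambda=\frac{1+3k}2\Lambda$. If $k\le1/12$, the harmonic Ritz values of $\calV$ therefore lie in $(0,40/61]$. The discarded ones have modulus at least $3\eta/4\ge11/16>40/61$. In addition, $c+k<\nu$, so $\Lambda$ contains the $m$ eigenvalues of smallest modulus.
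\end{proof}

If $|c-\sigma|\le R$, then $g\le4$ in Theorem~\ref{thm:upper}. The two theorems therefore combine as follows.

\begin{corollary}\label{cor:worst}
Let $k$, $\kappa$, $\eps_i$ and $j$ be as in Theorem~\ref{thm:lower}. Consider all configurations of Theorem~\ref{thm:upper} with $r/R=k$, $|c-\sigma|\le R$ and $\kappa(S)\le\kappa$. Over this class,
\[
\frac{(1-k)^5}{500}\,\kappa\Phi_j\ \le\ \sup\,\sin\angle_j(\calX,\calV)\ \le\ \frac{128}{1-k^2}\,\kappa\Phi_j .
\]
\end{corollary}

Two special cases show how much of Theorem~\ref{thm:ve} remains for a cluster. First, the choice $p=1$, $n_0=j-1$ gives
\[
\Phi_j\le\eps_j+\frac{\rho}{1-\rho}\,\eps_1 .
\]
So a bound of order $\kappa\eps_j$ persists while $k\eps_1\le\eps_j$. For $j=2$ nothing better is possible, since $\Phi_2\ge\max\{\eps_2,\rho\eps_1\}$.

Second, let $\eps_1=\dots=\eps_b=\eps$ and $\eps_i=0$ for $i>b$. Then $\calK$ contains a subspace of $\calX$ of codimension $b$, and at least $m-b$ of its angles with $\calX$ vanish. With $L=\lceil j/b\rceil-1$, Lemma~\ref{lem:tau} and the choice $p=1$, $n_0=\dots=n_{L-1}=b$, $n_L=j-1-bL$ give
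\[
\eps\rho^L\le\Phi_j\le\eps\rho^L/(1-\rho).
\]
The extraction can thus destroy all the vanishing angles. What is guaranteed instead is a gain of one factor $\rho$ for every $b$ angles, and this rate is exact.

We have not optimized the numerical constants, and the two sides of Corollary~\ref{cor:worst} drift apart as $k\to1$. We do not claim sharpness when $\kappa\eps_1>1$, nor for the growth of~\eqref{eq:upper} with $g$ when the shift is far outside $[c-R,c+R]$. As in Theorem~\ref{thm:ve}, the separation is imposed only on the discarded harmonic Ritz values. The eigenvalues $\pm\nu$ of our example lie inside $[c-R,c+R]$.

\section{Related work}\label{sec:related}

Bounds of Saad's type for harmonic Ritz vectors of general matrices are due to Chen and Jia~\cite{CJ}, Jia~\cite{Jia} and Wu~\cite{Wu}. The last of these carries the factor $\kappa(S)$ of~\cite{Ve} over to the non-Hermitian case. For standard Ritz subspaces there are the results of Knyazev~\cite{Kn}, Stewart~\cite{St} and Nakatsukasa~\cite{Na}. These estimates control the angle of one vector or a norm of the sines. A norm is governed by the largest angles and cannot express that some directions are much more accurate than others.

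Our passage to $S^{-1}$ and back follows~\cite{Ve}, and the use of an equation like~\eqref{eq:sylv} follows~\cite{St}. Stewart's theorem is a statement about norms, and our examples do not affect it. Its restatement for the smallest angle in~\cite[Theorem~2]{Ve} does fail for general invariant subspaces. The hyperplane example of Section~\ref{sec:intro} applies, since a discarded Ritz vector is parallel to $(A-\theta I)^{-1}z$. That restatement is used in~\cite{Ve} only for a single eigenvalue, and~\eqref{eq:upper0} confirms the conclusion drawn there.

Individual singular values of solutions of Sylvester equations have been bounded through Zolotarev numbers, which are the usual source of rates such as $\rho$. Beckermann and Townsend~\cite{BT} treat right-hand sides of low rank. The closest work is that of Townsend and Wilber~\cite{TW}, who allow full rank, and to whom the idea of ordering the products $\eps_i\rho^l$ is due. For geometrically decaying $\eps_i$, they prove upper bounds with a prefactor of order $\sqrt j$. They also show, for normal coefficients with spectra in two disks, that their decay rate cannot be improved.

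For the Stein equation with Hermitian coefficients, Lemmas~\ref{lem:sum}, \ref{lem:stein} and~\ref{lem:core} give more. If $s_i(F)\le\eps_i$, the worst case of the $j$th singular value of the solution lies between $(1-k)^4\Phi_j/64$ and $4\Phi_j/(1-k^2)$. This holds for arbitrary $\eps_i$ and at every index. By Lemma~\ref{lem:tau} and the remark after it, the prefactor $\sqrt j$ can be removed for fixed $k$ but not uniformly as $k\to0$.

Several of our tools are standard. Identity~\eqref{eq:kernel} is a direct consequence of classical formulas. The distribution in Lemma~\ref{lem:groups} is greedy load balancing. The last step of Lemma~\ref{lem:core} is balanced truncation~\cite{Moore} after a bilinear transformation.

\section{A bound for $T$-harmonic Ritz subspaces}\label{sec:T}

The $T$-harmonic procedure of Vecharynski and Knyazev~\cite{VK} imposes~\eqref{eq:pg} in the inner product of a Hermitian positive definite preconditioner $T$. Suppose that $TA=AT$, and put $D=T^{1/2}S$. As observed in~\cite[Section~5]{Ve}, the pairs $(1/(\theta-\sigma),Dv)$ are then the Ritz pairs of $S^{-1}$ on $\calQ=D\calK$. We define $T$-harmonic Ritz subspaces, discarded values, and the quantities~\eqref{eq:gd} with this $\calQ$.

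Two ideal choices are proposed in~\cite{Ve}, namely $T=|S|^{-1}$ and $T=S^{-2}$. Our last theorem shows what they can achieve for a cluster.

\begin{theorem}\label{thm:T}
{\rm(a)} Let $T$ be Hermitian positive definite with $TA=AT$. Let $\calX$ be an $m$-dimensional invariant subspace and $\calV\subseteq\calK$ a $T$-harmonic Ritz subspace. Assume~\eqref{eq:sep} with $c\ne\sigma$, and let $\sin\angle_i(\calX,\calK)\le\eps_i$ for all $i$. Then, for $j=1,\dots,m$,
\[
\sin\angle_j(\calX,\calV)\le\frac{16\,g_T}{1-k^2}\;\kappa(T^{1/2}S)\,\Phi_j,\qquad
g_T=\left(1+\frac R{|c-\sigma|}\right)\sqrt{1+\frac{\gamma^2}{\delta^2}} .
\]

{\rm(b)} Let $0\le\alpha\le2$, $0<k<1$, $\kappa\ge8/(1-k)$, $\kappa^{\alpha/2-1}\ge\eps_1\ge\dots\ge\eps_m\ge0$ with $\eps_1>0$, and $1\le j\le m$. Then there is a configuration as in~{\rm(a)} with $T=|S|^{-\alpha}$, $r/R=k$, $\kappa(T^{1/2}S)\le\kappa^{1-\alpha/2}$ and $g_T\le45/(1-k)$, for which
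\[
\sin\angle_j(\calX,\calV)\ge\frac{(1-k)^6}{1600}\;\kappa^{1-\alpha/2}\,\Phi_j .
\]
\end{theorem}

\begin{proof}
(a) Follow the proof of Theorem~\ref{thm:upper}. Let $U$ now consist of the images under $D$ of the discarded vectors, keep $G=S^{-1}U-UM$, and put $Z=U^*DX$ and $N=(I-dM)^{-1}G^*D$. Commutativity gives $S^{-1}DX=DX\Lambda^{-1}$, so $Z\Lambda^{-1}-MZ=G^*DE$. Hence~\eqref{eq:Zprime} is unchanged, while~\eqref{eq:back} and~\eqref{eq:split2} become
\[
(I-P_\calV)X=(I-P_\calV)D^{-1}\Big(\big[(I-P_\calQ)D+dUN\big]E+UZ'\Big).
\]
Since $\|dN\|\le(\gamma/\delta)\|D\|$, both the matrix in square brackets and $RN+dJ_1N$ have norm at most $g_T\|D\|$. Lemmas~\ref{lem:sum} and~\ref{lem:stein} finish the proof as before.

(b) Put $\beta=\alpha/2$. Take $A$, $\calX$, $\calK$, $\calV$ from the proof of Theorem~\ref{thm:lower}, built for the numbers $\kappa^{-\beta}\eps_i$. The $T$-harmonic procedure on $|A|^\beta\calK$ has the same subspace $\calQ=A\calK$ as the harmonic procedure on $\calK$. So $|A|^\beta\calV$ is a $T$-harmonic Ritz subspace, with the same discarded values and the same $\gamma$ and $\delta$. In particular, $g_T\le45/\eta$. Also $\kappa(T^{1/2}A)=\kappa(A)^{1-\beta}\le\kappa^{1-\beta}$.

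The columns of $|A|^\beta Y\Lambda^{-\beta}$ lie in the new trial subspace, whence
\[
\sin\angle_i(\calX,|A|^\beta\calK)\le s_i(h^\beta E\Lambda^{-\beta})\le\kappa^\beta s_i(E)\le\eps_i .
\]
The middle blocks of $|A|^\beta V$ form the matrix $\nu^\beta V_{\rm mid}$, and $\nu^\beta\ge\eta/2$. By~\eqref{eq:VAV}, $\|AV\|\le c+k+\eta/4\le2$. H\"older's inequality then gives
\[
\big\||A|^\beta V\big\|\le\|V\|^{1-\beta}\|AV\|^\beta\le2 .
\]
Therefore $\sin\angle_j(\calX,|A|^\beta\calV)\ge\eta\,s_j(V_{\rm mid})/4$. It remains to apply~\eqref{eq:mid} with $\kappa^{-\beta}\Phi_j$ in place of $\Phi_j$.
\end{proof}

Within the range of part~(b), the ideal absolute value preconditioner lowers the order of the worst case from $\kappa\Phi_j$ to $\sqrt\kappa\,\Phi_j$, and the ideal normal equations preconditioner lowers it to $\Phi_j$. Neither allows $\Phi_j$ to be replaced by $\eps_j$.

\begin{thebibliography}{99}

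\bibitem{BT} B.~Beckermann, A.~Townsend, On the singular values of matrices with displacement structure, SIAM J. Matrix Anal. Appl. 38 (2017) 1227--1248.

\bibitem{CJ} G.~Chen, Z.~Jia, An analogue of the results of Saad and Stewart for harmonic Ritz vectors, J. Comput. Appl. Math. 167 (2004) 493--498.

\bibitem{Jia} Z.~Jia, The convergence of harmonic Ritz values, harmonic Ritz vectors, and refined harmonic Ritz vectors, Math. Comp. 74 (2005) 1441--1456.

\bibitem{Kn} A.~V. Knyazev, New estimates for Ritz vectors, Math. Comp. 66 (1997) 985--995.

\bibitem{LV} O.~Lehto, K.~I. Virtanen, Quasiconformal Mappings in the Plane, 2nd ed., Springer, 1973.

\bibitem{Moore} B.~C. Moore, Principal component analysis in linear systems: controllability, observability, and model reduction, IEEE Trans. Automat. Control 26 (1981) 17--32.

\bibitem{Morgan} R.~B. Morgan, Computing interior eigenvalues of large matrices, Linear Algebra Appl. 154--156 (1991) 289--309.

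\bibitem{Na} Y.~Nakatsukasa, Sharp error bounds for Ritz vectors and approximate singular vectors, Math. Comp. 89 (2020) 1843--1866.

\bibitem{DLMF} F.~W.~J. Olver et al. (Eds.), NIST Handbook of Mathematical Functions, Cambridge University Press, 2010.

\bibitem{Saad} Y.~Saad, Numerical Methods for Large Eigenvalue Problems, revised ed., SIAM, 2011.

\bibitem{St} G.~W. Stewart, A generalization of Saad's theorem on Rayleigh--Ritz approximations, Linear Algebra Appl. 327 (2001) 115--119.

\bibitem{TW} A.~Townsend, H.~Wilber, On the singular values of matrices with high displacement rank, Linear Algebra Appl. 548 (2018) 19--41; arXiv:1712.05864.

\bibitem{Ve} E.~Vecharynski, A generalization of Saad's bound on harmonic Ritz vectors of Hermitian matrices, arXiv:1512.01584 (2015).

\bibitem{VK} E.~Vecharynski, A.~Knyazev, Preconditioned locally harmonic residual method for computing interior eigenpairs of certain classes of Hermitian matrices, SIAM J. Sci. Comput. 37 (2015) S3--S29; arXiv:1408.0042.

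\bibitem{Wu} G.~Wu, On the convergence of harmonic Ritz vectors and harmonic Ritz values, arXiv:1603.01785 (2016).

\end{thebibliography}

\end{document}
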